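# Beyond the Løkka–Zervos dichotomy: absolutely continuous dividends and capped bailouts in a risk model with claims

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve the dividend and capital injection problem of Mastromonaco, Fendri, Renaud and Simard (2026) for a surplus exposed to claims. The surplus is a diffusion with concave drift and two-sided jumps, and the dividend rate is bounded by an arbitrary locally bounded function of the surplus. Suppose that the downward jumps have a log-convex tail and the upward jumps have a nonincreasing density. We prove that it is optimal to pay at the maximal rate above a threshold and to cover a deficit exactly when it does not exceed a cap. The cap is positive if and only if the cost of injections is below a critical value. When claims can exceed a positive cap, the Løkka–Zervos dichotomy fails: the value is strictly larger, and the threshold strictly lower, than in both classical subproblems. We also prove monotonicity properties of the threshold, one of which had been observed numerically.

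## 1. Introduction

This paper concerns the maximization of absolutely continuous (AC) dividends when shareholders may inject capital but are not obliged to. Mastromonaco et al. (2026, Theorem 3.9) treat a Brownian surplus, an affine bound on the dividend rate and a penalty at ruin. They show that a threshold strategy is optimal, that capital is injected either always or never, and that the optimal threshold is the smaller of the thresholds of these two subproblems.

We add claims to the model. A claim can create a deficit of any size, so there are now many ways to rescue the firm. The equation for the value function also becomes nonlocal, and it is no longer clear that one dividend threshold suffices. We determine the optimal strategy in this setting.

### 1.1. Related literature

The dichotomy is due to Løkka and Zervos (2008), for singular dividends. Renaud, Roch and Simard (2023) proved it for AC dividends with a nondecreasing concave bound in the Brownian model. The most general AC result we know is that of Guérin, Mata, Renaud and Roch (2026), for a diffusion with concave drift and a nondecreasing concave bound. None of these models has jumps.

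With claims, optional injections have been studied for singular dividends. Gajek and Kuciński (2017) and Avram, Goreac, Li and Wu (2021) found that only deficits below some level should be covered, so the idea of a cap is theirs. Loeffen and Palmowski (2026) extend this to two injection costs, for spectrally negative Lévy processes with a log-convex tail. That tail condition comes from Loeffen and Renaud (2010).

For AC dividends with claims, the results we know use a constant bound and a Lévy surplus. Injections are either forbidden (Kyprianou, Loeffen and Pérez, 2012) or mandatory (Pérez, Yamazaki and Yu, 2018; Noba, 2021).

### 1.2. Contributions

For AC dividends and optional injections in a model with claims, we:

- prove that a strategy with one threshold and one cap is optimal, with state-dependent coefficients, two-sided jumps and no monotonicity, concavity or continuity of the bound (Theorem 3.8);
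- determine exactly when the value equals that of either subproblem, and show that otherwise the values and the thresholds are strictly ordered (Theorem 3.8);
- show that, with claims, injections are worthwhile at smaller penalties than the Brownian criterion indicates (Corollary 3.9);
- prove that the threshold is monotone in the cost and in the penalty and, without upward jumps, in the bound (Section 4).

The three AC dichotomies cited above are special cases without jumps.

No scale functions are available in our model, and the value function need not be concave. The main step is to compare it with an envelope that is concave only where its slope exceeds one (Proposition 3.5). Proving concavity through an envelope goes back to Alvarez, Lasry and Lions (1997), and Guérin et al. (2026) use this idea for diffusions. The ratio argument of Lemma 3.4 is familiar from renewal theory and appears in Loeffen and Palmowski (2026). Treating the subproblems together through the value at zero follows Mastromonaco et al. (2026).

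### 1.3. Formulation of the main optimization problem

We work on a filtered probability space satisfying the usual conditions. It carries a Brownian motion $B$ and an independent Lévy process $\xi_t=\sum_{s\le t}\Delta\xi_s$, both relative to the filtration. The Lévy measure $\nu$ satisfies $\int|z|\,\nu(dz)<\infty$. Its tails
$$\nu_-(y)=\nu((-\infty,-y)),\qquad \nu_+(y)=\nu((y,\infty)),\qquad y>0,$$
are therefore integrable. Downward jumps are called claims.

Fix a discount rate $q>0$, an injection cost $\beta>1$ and a penalty $P\ge0$. Throughout, we assume that:

- $\mu$ and $\sigma$ are locally Lipschitz on $[0,\infty)$, and $\sigma$ is positive with at most linear growth;
- for some $r\in[0,q)$, we have $\mu(y)-\mu(x)\le r(y-x)$ whenever $x\le y$;
- the bound $F:[0,\infty)\to[0,\infty)$ is Borel and locally bounded.

We extend $\mu$ and $\sigma$ to $(-\infty,0)$ by their values at zero, and write
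$$\mathcal Af=\tfrac12\sigma^2f''+\mu f'+\mathcal Jf,\qquad \mathcal Jf(x)=\int\big(f(x+z)-f(x)\big)\,\nu(dz).$$

A strategy $\pi=(\ell,G)$ consists of a progressively measurable dividend rate $\ell$ and an adapted, càdlàg, nondecreasing injection process $G$ with $G_{0-}=0$. The surplus and the ruin time are
$$dX_t=(\mu(X_t)-\ell_t)\,dt+\sigma(X_t)\,dB_t+d\xi_t+dG_t,\quad X_{0-}=x,\qquad \tau=\inf\{t\ge0:X_t<0\}.$$
An injection made at the instant of a claim can thus prevent ruin. We write $\pi\in\Pi$ if this equation has a global solution, $0\le\ell_t\le F(X_t)$ for $t<\tau$, and $\mathbb E_x\int_{[0,\tau]}e^{-qt}dG_t<\infty$. The value function is
$$V(x)=\sup_{\pi\in\Pi}\mathbb E_x\Big[\int_0^\tau e^{-qt}\ell_t\,dt-\beta\int_{[0,\tau]}e^{-qt}dG_t-Pe^{-q\tau}\Big],\qquad x\ge0.$$

Our results on thresholds use the following condition.

**(H)** The function $\mu$ is concave, $\nu_+$ is convex, and $k:=q-r+\nu_-$ is log-convex on $(0,\infty)$.

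Sums of log-convex functions are log-convex, so the condition on $k$ holds if $\nu_-$ is log-convex or zero. This covers mixtures of exponential claims, Pareto claims with finite mean, and the gamma process. The model of Mastromonaco et al. (2026) has $\nu=0$, constant $\mu$ and $\sigma$, and $F(x)=Kx+S$.

Roughly, we show that under (H) there are a threshold $b^*$ and a critical cost $\beta^*$ such that it is optimal to pay at the rate $F(X_t)$ exactly when $X_t\ge b^*$, and:

- if $\beta\ge\beta^*$, never to inject;
- if $\beta<\beta^*$, to cover exactly the deficits of size at most $(V(0)+P)/\beta$.

Section 2 introduces the subproblems and a verification lemma. Section 3 contains the main theorem and its proof, and Section 4 studies the dependence on the parameters. The controlled processes are constructed in the Appendix.

## 2. Two subproblems and a verification lemma

Let $V_d$ be the value function over strategies with $G\equiv0$, and $V_c$ the value function over strategies with $\tau=\infty$. Clearly $V\ge\max\{V_d,V_c\}$. We regard the second subproblem as the case $P=\infty$.

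For $a\in[0,\infty]$ and a Borel set $D\subset[0,\infty)$, the strategy $\pi^{a,D}$ pays dividends at the rate $(F\mathbf 1_D)(X_t)$.

- If $a=0$, it never injects.
- If $a>0$, it reflects the surplus at zero until the first time that $X_{t-}+\Delta\xi_t<-a$. At that time it makes no injection, and ruin occurs.

These strategies are admissible by Lemma A.1. We write $\pi^{a,b}$ when $D=[b,\infty)$.

Below, $f'(0)$ is the right derivative, and $f\in W^{2,\infty}$ means that $f'$ is Lipschitz.

**Definition 2.1.** Let $P\in[0,\infty]$. A continuous function $f:\mathbb R\to\mathbb R$ is a *$(\beta,P)$-solution* if its restriction to $[0,\infty)$ is bounded below and belongs to $W^{2,\infty}_{\rm loc}([0,\infty))$, and
$$(\mathcal A-q)f+F\,(1-f')^+=0\quad\text{a.e. on }(0,\infty),\tag{2.1}$$
$$f(x)=\max\{f(0)+\beta x,\,-P\}\quad\text{for }x<0,\tag{2.2}$$
$$\max\{-(f(0)+P),\ f'(0)-\beta\}=0,\tag{2.3}$$
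$$f\ge-P\quad\text{and}\quad f'\le\beta.\tag{2.4}$$

Put $a_f=(f(0)+P)/\beta$. Then $f'=\beta$ on $(-a_f,0)$ and $f=-P$ on $(-\infty,-a_f]$. If $a_f>0$, then $f'(0)=\beta$.

**Lemma 2.2.** *Let $f$ be a $(\beta,P)$-solution. On $[0,\infty)$, it equals $V$ if $P<\infty$ and $V_c$ if $P=\infty$. The strategy $\pi^{a_f,D}$ is optimal for every Borel set $D\subset[0,\infty)$ that contains $\{x\ge0:f'(x)<1\}$ and is contained in $\{f'\le1\}$.*

*Proof.* Take an admissible strategy and put $\eta=t\wedge\tau\wedge\inf\{s:X_s>n\}$, with $n>x$. Itô's formula holds for functions with an absolutely continuous derivative (Protter, 2005, Theorem IV.71). Apply it to a $W^{2,\infty}_{\rm loc}(\mathbb R)$ extension of $f|_{[0,\infty)}$. The surplus can be negative on $[0,\eta]$ only through a jump at $\eta$, and we account for that jump with $f$ itself. This gives
$$\begin{aligned}e^{-q\eta}f(X_\eta)=f(x)&+\int_0^\eta e^{-qs}\big[(\mathcal A-q)f(X_s)-\ell_sf'(X_s)\big]ds+\int_0^\eta e^{-qs}f'(X_s)\,dG^c_s\\&+\sum_{s\le\eta}e^{-qs}\big[f(X_s)-f(X_s-\Delta G_s)\big]+N_\eta,\end{aligned}$$
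where $G^c$ is the continuous part of $G$ and $N_\eta$ has mean zero. Since $\sigma>0$, the occupation formula shows that $X$ spends no time in a Lebesgue null set. Hence (2.1) and (2.4) yield
$$f(x)\ge\mathbb E_x\Big[\int_0^\eta e^{-qs}\ell_s\,ds-\beta\int_{[0,\eta]}e^{-qs}dG_s+e^{-q\eta}f(X_\eta)\Big].\tag{2.5}$$
We have $f(X_\eta)\ge-P$ if $P<\infty$, and $f(X_\eta)\ge\inf_{[0,\infty)}f$ if $P=\infty$. Letting $n\to\infty$ and then $t\to\infty$ shows that $f(x)$ dominates the performance of the strategy.

Under $\pi^{a_f,D}$, the dividend rate satisfies $\ell(1-f')=F(1-f')^+$, and injections occur only in $[-a_f,0]$, where the slope of $f$ is $\beta$. So (2.5) is an equality. Moreover, $f(X_\tau)=-P$ on $\{\tau<\infty\}$. Since $f$ has linear growth, the moment bounds of Lemma A.1 allow us to pass to the limit. ∎

## 3. Solution to the main optimization problem

Section 3.1 constructs $V$, $V_d$ and $V_c$ without using (H). Section 3.2 establishes their shape and their order under (H), and Section 3.3 concludes. The constant $C$ may change from line to line.

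### 3.1. A common construction of the value functions

Although $F$ may be discontinuous, the equation holds pointwise wherever we need it. Derivatives at endpoints are one-sided.

**Lemma 3.1.** *Let $f,f_1,f_2$ be locally Lipschitz on $\mathbb R$ with linear growth. Suppose that they belong to $W^{2,\infty}([0,n])$ and satisfy (2.1) on $(0,n)$. Let $x\in[0,n]$.*

1. *If $f'(x)\ge1$, then $f''(x)$ exists and $(\mathcal A-q)f(x)=0$.*
2. *For some bounded function $h$, the difference $Z=f_1-f_2$ satisfies*
$$\tfrac12\sigma^2Z''+hZ'+\mathcal JZ-qZ=0\quad\text{a.e. on }(0,n).\tag{3.1}$$
*If $Z'(x)=0$, then $Z''(x)$ exists and (3.1) holds at $x$.*

*Proof.* Equation (3.1) follows because $u\mapsto(1-u)^+$ is Lipschitz. The functions $\mathcal Jf$ and $\mathcal JZ$ are continuous by dominated convergence. Under the stated conditions, $F(1-f')^+$ and $hZ'$ tend to zero at $x$. The second derivative therefore agrees a.e. with a function that is continuous at $x$. ∎

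In particular, if $Z$ has a global maximum over $\mathbb R$ at $x\in[0,n]$ and $Z'(x)=0$, then $Z(x)\le0$. The symmetric statement holds for minima. We call this the *maximum principle*.

Let $P<\infty$ and let $n\ge2$ be an integer. An *$n$-solution* is a continuous function $f$ on $\mathbb R$ that belongs to $W^{2,\infty}([0,n])$, satisfies (2.1) on $(0,n)$ together with (2.2) and (2.3), has $f'(n)=0$, and is constant on $[n,\infty)$.

**Proposition 3.2.** *An $n$-solution exists. There are constants $C_0$ and $\bar\beta$, independent of $n$ and $\beta$, with $C_0$ also independent of $P$, such that every $n$-solution satisfies*
$$-P\le f(x)\le C_0+x^+,\qquad f'\le\max\{1,f'(0)\},\qquad f'(0)\le\bar\beta.$$

*Proof.* *Step 1: a prescribed value at zero.* Fix $p\ge-P$. Extend each $f\in C^1([0,n])$ with $f(0)=p$ by (2.2) on the left and by a constant on the right. Let $Tf=g$ be the solution of
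$$\tfrac12\sigma^2g''-qg=-\mu f'-\mathcal Jf-F(1-f')^+,\qquad g(0)=p,\quad g'(n)=0.$$
The map $T$ is continuous and compact for the $C^1$ norm. By the Leray–Schauder theorem (Gilbarg and Trudinger, 2001, Theorem 11.3), it has a fixed point provided that the solutions of
$$\tfrac12\sigma^2f''-qf+t\big[\mu f'+\mathcal Jf+F(1-f')^+\big]=0,\qquad f(0)=p,\quad f'(n)=0,$$
are bounded in $C^1$, uniformly in $t\in[0,1]$.

A minimum below $-P$ would be attained at some $x\in(0,n]$, where $f'(x)=0$ and $\mathcal Jf(x)\ge0$. The equation would then give $f''<0$ a.e. near $x$, which is impossible. The same argument at a maximum gives the upper bound in
$$-P\le f\le\max\Big\{p,\ q^{-1}\sup_{[0,n]}F\Big\}.\tag{3.2}$$
The equation now yields $\|f''\|_\infty\le C(1+\|f'\|_\infty)$. The interpolation inequality $\|f'\|_\infty\le\varepsilon\|f''\|_\infty+C_\varepsilon\|f\|_\infty$ then bounds $f$ in $W^{2,\infty}([0,n])$, locally uniformly in $p$. So a fixed point $f_p$ exists.

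*Step 2: the choice of $p$.* The maximum principle gives $|f_p-f_{p'}|\le|p-p'|$. By interpolation, $p\mapsto f_p'(0)$ is continuous. By (3.2), $f_p'(0)\le0$ for large $p$. If $f'_{-P}(0)\le\beta$, take $p=-P$. Otherwise, take $p>-P$ with $f_p'(0)=\beta$. In both cases (2.3) holds.

*Step 3: the upper bound.* Let $f$ be any $n$-solution. The function $f(x)-x^+$ attains its maximum at some $x\in[0,n)$. If $x=0$, then $f'(0)\le1<\beta$, so $f(0)=-P\le0$. If $x>0$, Lemma 3.1 gives $qf(x)\le\mu(x)+\int z^+\nu(dz)$. Since $\mu(x)\le\mu(0)+qx$, we may take
$$C_0=q^{-1}\Big(\mu(0)+\int z^+\nu(dz)\Big)^+.$$

*Step 4: the slope.* Put $m=\max\{1,f'(0)\}$. Suppose that $f(y)-f(x)-m(y-x)$ has a positive supremum over $x\le y$. We have $f'\le m$ on $(-\infty,0)$ and $f'=0$ on $[n,\infty)$, so the supremum is attained at some $0\le x<y<n$. There,
$$f'(x)=f'(y)=m,\qquad f''(y)\le0\le f''(x),\qquad \mathcal Jf(y)\le\mathcal Jf(x).$$
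This includes the case $x=0$, where maximality gives $f'(0)\ge m$. By Lemma 3.1,
$$q\,(f(y)-f(x))\le m\,(\mu(y)-\mu(x))\le rm\,(y-x).$$
This contradicts $f(y)-f(x)>m(y-x)$.

*Step 5: the slope at zero.* Put $A=2(C_0+P)+1$ and $w(x)=f(0)+x^++A(1-e^{-\gamma x^+})$, with $\gamma\ge1$. Then $f\le w$ outside $(0,1/\gamma)$. On that interval, $w'\ge1$ and
$$(\mathcal A-q)w\le-\frac{A\gamma^2}{2e}\min_{[0,1]}\sigma^2+(1+A\gamma)\Big(\max_{[0,1]}|\mu|+\int|z|\,\nu(dz)\Big)+qP.$$
Choose $\gamma$ so that the right side is negative. At a positive maximum of $f-w$, Lemma 3.1 would give $0=(\mathcal A-q)f\le(\mathcal A-q)w<0$. Hence $f\le w$, and $f'(0)\le\bar\beta:=1+A\gamma$. ∎

From now on, value functions are extended to $(-\infty,0)$ by (2.2).

**Proposition 3.3.**

1. *For $P<\infty$, the function $V$ is a $(\beta,P)$-solution and $V'\le\max\{1,V'(0)\}$. Any sequence of $n$-solutions converges to $V$ in $C^1_{\rm loc}([0,\infty))$.*
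2. *If $\beta>\bar\beta$, then $V=V_d$ and $V(0)=-P$.*
3. *The function $V_c$ is a $(\beta,\infty)$-solution, and $V\to V_c$ in $C^1_{\rm loc}([0,\infty))$ as $P\to\infty$.*

*Proof.* Fix $R>0$. Consider functions $f$ that satisfy (2.2) and (2.1) on $(0,R+2)$, with $f'\le\beta$ on $\mathbb R$ and $-C\le f(x)\le C_0+x$ on $[0,\infty)$. We show that they are bounded in $W^{2,\infty}([0,R])$.

Since $|f'|\le2\beta-f'$, the derivative $f'$ is bounded in $L^1(-1,R+2)$. Splitting $\mathcal Jf$ at $|z|=1$ shows that $\mathcal Jf$ is bounded in $L^1(0,R+1)$. By (2.1), so is $f''$. Therefore $f'$ is bounded in $L^\infty(0,R+1)$. It follows that $\mathcal Jf$, and then $f''$, is bounded in $L^\infty(0,R)$.

Every sequence of $n$-solutions thus has a subsequence converging in $C^1_{\rm loc}([0,\infty))$. By dominated convergence and Proposition 3.2, the limit is a $(\beta,P)$-solution with the stated slope bound. It equals $V$ by Lemma 2.2, which proves (1).

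If $\beta>\bar\beta$, then (2.3) forces $a_V=0$. The optimal strategy of Lemma 2.2 then makes no injection, which proves (2).

For (3), the strategy $\pi^{\infty,\emptyset}$ and Lemma A.1 give $V\ge V_c\ge-C$ on $[0,\infty)$, with $C$ independent of $P$. So $V'(0)=\beta$ for $P>C$, and the bounds above are uniform in $P$. Every subsequential limit is a $(\beta,\infty)$-solution, and hence equals $V_c$. ∎

### 3.2. Analytical properties of the value functions

Log-convexity enters only through the next lemma.

**Lemma 3.4.** *Let $\kappa$ be positive, nonincreasing and log-convex on $(0,\infty)$. Let $y_0\le y_1$, and let $\rho$ be a finite signed measure on $(-\infty,y_1]$ that is nonnegative on $(-\infty,y_0]$ and nonpositive on $(y_0,y_1]$. For $c\ge0$, put*
$$\Lambda(x)=c+\int\kappa(x-y)\,\rho(dy).$$
*Suppose that $y_1\le x<x'$, that $x>y_0$, and that the integral defining $\Lambda(x)$ converges absolutely. Then $\Lambda(x')\ge\theta\Lambda(x)$ for some $\theta\in(0,1]$.*

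*Proof.* The ratio $\kappa(x'-y)/\kappa(x-y)$ is nonincreasing in $y$. Let $\theta$ be its value at $y_0$. Then $\big(\kappa(x'-y)-\theta\kappa(x-y)\big)\rho(dy)$ is a nonnegative measure, and $c\ge\theta c$. ∎

The following proposition is the main step.

**Proposition 3.5.** *Under (H), the function $\max\{V',1\}$ is nonincreasing on $[0,\infty)$. The same holds for $V_d$ and $V_c$.*

*Proof.* By Proposition 3.3, it suffices to prove this for an $n$-solution $f$.

*Step 1: an envelope.* Put $g(x)=f(x)-x$ for $x\ge0$. Since $f'(n)=0$, the function $g$ is strictly decreasing on some interval $[n-\varepsilon,\infty)$. Let $b\in[0,n)$ be a maximizer of $g$.

On $[0,b]$, let $\hat g$ be the least concave majorant of $g|_{[0,b]}$. For $x\ge b$, let $\hat g(x)=\sup_{y\ge x}g(y)$. Put $\hat f(x)=\hat g(x)+x$ for $x\ge0$, and $\hat f=f$ on $(-\infty,0)$. The function $\hat f$ is Lipschitz. It is concave with slope at least one on $[0,b]$, and it has slope at most one on $[b,\infty)$. It therefore suffices to prove that $\hat f=f$.

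The gap $\hat f-f$ is continuous and nonnegative. It vanishes on $(-\infty,0]$, at $b$, and on $[n-\varepsilon,\infty)$. Suppose that it has a positive maximum at $x_0$, and let $(x_-,x_2)$ be the component of $\{\hat f>f\}$ containing $x_0$. On this component, $\hat f$ is affine with some slope $m$.

- If $x_0<b$, then $m\ge1$, and we set $x_1=x_-$.
- If $x_0>b$, then $m=1$, and we set $x_1=b$.

In both cases, $f(x)-mx$ has a local minimum at $x_0$ and a local maximum at $x_2$. It also has a local maximum at $x_1$ if $x_1>0$. Put
$$Q=m\mu+\mathcal J\hat f-q\hat f.$$
At $x_1$ and $x_2$, we have $\hat f=f$ and $\mathcal J\hat f\ge\mathcal Jf$. At $x_0$, we have $\hat f>f$ and $\mathcal J\hat f\le\mathcal Jf$. Lemma 3.1 gives
$$Q(x_0)<0\le Q(x_2),\qquad\text{and}\qquad Q(x_1)\ge0\ \text{ if }x_1>0.\tag{3.3}$$

*Step 2: a decomposition.* Let $\varphi$ equal $\hat f$ on $(-\infty,x_1]$ and be affine with slope $m$ on $[x_1,\infty)$. Then $R=\varphi-\hat f$ is nondecreasing, vanishes on $(-\infty,x_1]$, and is constant on $[x_0,x_2]$. For $x\ge x_1$, we have $Q=Q_1+Q_2-M$, where
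$$Q_1(x)=m\mu(x)-r\varphi(x)+m\int z^+\nu(dz),$$
$$Q_2(x)=(qR-\mathcal JR)(x)=\int_{x_1}^xR'(y)\big(q+\nu_-(x-y)\big)dy-\int_x^\infty R'(y)\,\nu_+(y-x)\,dy,$$
$$M(x)=(q-r)\varphi(x)+\int_{z<0}\big(\varphi(x)-\varphi(x+z)\big)\nu(dz)=-(q-r)P+\int_0^\infty\varphi'(x-s)\,k(s)\,ds.$$
Write $x_0=\lambda x_1+(1-\lambda)x_2$ with $\lambda\in(0,1)$. For a function $\Phi$, consider the inequalities
$$\text{(i)}\ \ \Phi(x_0)\ge\Phi(x_2),\qquad\qquad\text{(ii)}\ \ \Phi(x_0)\ge\lambda\Phi(x_1)+(1-\lambda)\Phi(x_2).$$

The function $Q_1$ is concave and nonincreasing on $[x_1,\infty)$, so it satisfies both.

For $Q_2$, split $R'$ into its parts on $(x_1,x_0)$ and on $(x_2,\infty)$. The contribution of the first part is nonpositive at $x_1$, and it is nonnegative and nonincreasing on $[x_0,x_2]$. The contribution of the second part is concave and nonincreasing on $[x_1,x_2]$, because $\nu_+$ is convex and nonincreasing. So $Q_2$ also satisfies both inequalities.

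*Step 3: the claims.* Let $\rho=\varphi''$ in the sense of distributions. This is a finite measure carried by $[-a_f,x_1]$, and it is nonpositive on $(0,x_1]$.

It is nonnegative on $(-\infty,0]$. Indeed, if $a_f=0$, then $\varphi$ is constant on $(-\infty,0]$ and $\varphi'(0)\ge1$. If $a_f>0$, then $f'(0)=\beta>1$, so $b>0$ and $\varphi'(0)=\hat f'(0)\ge\beta$. In that case the slope of $\varphi$ increases from $0$ to $\beta$ at $-a_f$, and it does not decrease at zero.

The function $M$ is absolutely continuous on $[x_1,x_2]$, and for $x>x_1$ its derivative is
$$\Lambda(x)=\int k(x-y)\,\rho(dy).$$
Lemma 3.4 applies with $y_0=0$ and $y_1=x_1$. There are two cases.

- If $\Lambda(x_0)\ge0$, then $\Lambda\ge0$ on $[x_0,x_2]$, so $-M$ satisfies (i). This case always occurs when $x_1=0$, since then $\rho\ge0$.
- If $\Lambda(x_0)<0$, then $\Lambda(x)\le\Lambda(x_0)\le\Lambda(x')$ for $x_1<x<x_0<x'$. So $M$ lies above its tangent at $x_0$, and $-M$ satisfies (ii).

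Hence either $Q$ satisfies (i), or $x_1>0$ and $Q$ satisfies (ii). Both conclusions contradict (3.3). ∎

We next compare marginal values for different costs and penalties.

**Proposition 3.6.** *Assume (H). Let $V_1$ and $V_2$ be the value functions for parameters $\beta_1\le\beta_2$ and $P_1\le P_2<\infty$. Then either $V_1=V_2$ on $[0,\infty)$, or $V_1>V_2$ on $[0,\infty)$ and $V_1'<V_2'$ on $(0,\infty)$.*

*Proof.* The function $\kappa=q+\nu_-=k+r$ is log-convex. For a bounded, locally Lipschitz function $W$ that is constant near $-\infty$ and has integrable derivative, we have $\mathcal JW-qW=U_W-I_W$, where
$$U_W(x)=\int_x^\infty W'(y)\,\nu_+(y-x)\,dy,\qquad I_W(x)=qW(-\infty)+\int_{-\infty}^xW'(y)\,\kappa(x-y)\,dy.$$

*Step 1: the weak inequality.* Let $f_1,f_2$ be $n$-solutions for the two sets of parameters. Put $Z=f_1-f_2$, $a_i=a_{f_i}$ and $y_0=-a_2$. On $(-\infty,0)$,
$$Z'=\beta_1\mathbf 1_{(-a_1,0)}-\beta_2\mathbf 1_{(-a_2,0)}.$$
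So $Z$ is nondecreasing on $(-\infty,y_0]$ and nonincreasing on $[y_0,0]$, and $Z(-\infty)=P_2-P_1\ge0$. If $a_2>0$, then $Z'(0)\le0$.

A negative minimum of $Z$ would be attained at some $x\in[0,n]$, and $Z'(x)=0$ there. For $x=0$, this is because $Z(0)<0$ implies $a_2>0$. The maximum principle therefore gives $Z\ge0$. It also gives $Z\le Z(y_0)$.

Put $\hat Z(x)=Z(x)$ for $x\le y_0$, and $\hat Z(x)=\sup_{y\ge x}Z(y)$ for $x\ge y_0$. The gap $\hat Z-Z$ vanishes outside $(y_0,n)$ and is nondecreasing on $[y_0,0]$. If it is not identically zero, it has a positive maximum at some $x_0\in[0,n)$ with $x_0>y_0$. Let $x_2>x_0$ maximize $Z$ on $[x_0,n]$.

Then $\hat Z$ is constant on $[x_0,x_2]$, and $\hat Z(x_2)=Z(x_2)$. Relative to $[0,n]$, the function $Z$ has a local minimum at $x_0$ and a local maximum at $x_2$. Its derivative vanishes at both points; if $x_0=0$, this is because $a_2>0$. As in (3.3), Lemma 3.1 gives
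$$U_{\hat Z}(x_0)<I_{\hat Z}(x_0),\qquad U_{\hat Z}(x_2)\ge I_{\hat Z}(x_2).$$
Since $\hat Z'=0$ on $(x_0,x_2)$ and $\hat Z'\le0$ beyond $x_2$, we have $U_{\hat Z}(x_2)\le U_{\hat Z}(x_0)\le0$. Lemma 3.4, with $\rho(dy)=\hat Z'(y)\,dy$ and $y_1=x_0$, now yields
$$I_{\hat Z}(x_2)\ge\theta I_{\hat Z}(x_0)>\theta U_{\hat Z}(x_0)\ge U_{\hat Z}(x_0)\ge U_{\hat Z}(x_2).$$
This is a contradiction, so $Z$ is nonincreasing on $[y_0,\infty)$.

Let $n\to\infty$, and now write $Z=V_1-V_2$ and $y_0=-a_{V_2}$. The function $Z$ is nonnegative, nondecreasing on $(-\infty,y_0]$, and nonincreasing on $[y_0,\infty)$.

*Step 2: strictness.* Suppose that $Z'(x_0)=0$ for some $x_0>0$. We show that $Z=0$ on $[0,\infty)$.

Since $Z'$ is maximal at $x_0$, Lemma 3.1 gives $Z''(x_0)=0$ and $I_Z(x_0)=U_Z(x_0)\le0$. For $x\in(x_0,x_0+1]$, put $\omega(x)=\max_{[x_0,x]}|Z'|$. Lemma 3.4 and the monotonicity of $\nu_+$ give
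$$I_Z(x)\ge I_Z(x_0)-C\omega(x),\qquad U_Z(x)\le U_Z(x_0)+C\omega(x).$$
By (3.1), $-Z''\le C\omega$ a.e., so $\omega(x)\le C\int_{x_0}^x\omega$. Gronwall's lemma gives $\omega=0$. Repeating the argument shows that $Z$ is constant on $[x_0,\infty)$. As $Z$ is bounded, $\mathcal JZ(x)\to0$ when $x\to\infty$. By (3.1), the constant is zero.

Let $x_1=\min\{x\ge0:Z(x)=0\}$, and suppose that $x_1>0$. For $x\in(x_1/2,x_1)$, now put $\omega(x)=\max_{[x,x_1]}|Z'|$. Then $Z(x)\le x_1\omega(x)$ and
$$-\mathcal JZ(x)\le\omega(x)\int z^+\nu(dz)+\nu_-(x_1/2)\,Z(x).$$
By (3.1), $Z''\le C\omega$ a.e. Since $Z'(x_1)=0$, we get $\omega(x)\le C\int_x^{x_1}\omega$. So $\omega=0$, which contradicts the definition of $x_1$.

Thus either $Z=0$ on $[0,\infty)$, or $Z'<0$ on $(0,\infty)$. In the second case $Z>0$ on $[0,\infty)$, since $Z\ge0$. ∎

### 3.3. The optimal strategy

Let $P<\infty$, and define
$$\beta^*=V_d'(0),\qquad a^*=\frac{V(0)+P}{\beta},\qquad b^*=\inf\{x\ge0:V'(x)\le1\}.$$
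The critical cost $\beta^*$ is finite and does not depend on $\beta$. Define $b_d$ and $b_c$ in the same way as $b^*$, using $V_d$ and $V_c$. Value functions are now compared on $[0,\infty)$. The next proposition does not require (H).

**Proposition 3.7.**

1. *The conditions $a^*=0$, $V=V_d$ and $\beta\ge\beta^*$ are equivalent.*
2. *We have $V=V_c$ if and only if $\beta\le\beta^*$ and $\nu((-\infty,-a^*))=0$.*

*Proof.* If $a^*=0$, the optimal strategy of Lemma 2.2 makes no injection, so $V=V_d$. If $V=V_d$, then $\beta^*=V'(0)\le\beta$.

Suppose that $\beta\ge\beta^*$. By Proposition 3.3, $V_d$ is a $(\beta',P)$-solution for large $\beta'$, with $V_d(0)=-P$ and $V_d'\le\max\{1,\beta^*\}\le\beta$. It is therefore also a $(\beta,P)$-solution. So $V=V_d$ and $a^*=0$, which proves (1).

For (2), let $\tilde V$ equal $V$ on $[0,\infty)$ and $V(0)+\beta x$ for $x<0$. By Lemma 2.2 and Proposition 3.3, $V=V_c$ if and only if $\tilde V$ is a $(\beta,\infty)$-solution. This holds exactly when $V'(0)=\beta$ and $\mathcal J\tilde V=\mathcal JV$ on $(0,\infty)$.

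By (1) and (2.3), the first condition is equivalent to $\beta\le\beta^*$. The difference $V-\tilde V$ is positive on $(-\infty,-a^*)$ and zero elsewhere. So the second condition is equivalent to $\nu((-\infty,-a^*))=0$. ∎

**Theorem 3.8.** *Assume (H), and let $F$ be any locally bounded Borel bound. Then $b^*$, $b_d$ and $b_c$ are finite, and the strategy $\pi^{a^*,b^*}$ is optimal. The strategies $\pi^{0,b_d}$ and $\pi^{\infty,b_c}$ are optimal in the two subproblems. Moreover:*

1. *If $\beta\ge\beta^*$, then $a^*=0$, $V=V_d$ and $b^*=b_d$.*
2. *If $\beta<\beta^*$, then $a^*>0$, $V>V_d$ at every point, and $0<b^*<b_d$.*
3. *If $\beta\le\beta^*$ and $\nu((-\infty,-a^*))=0$, then $V=V_c$ and $b^*=b_c$. In every other case, $V>V_c$ at every point and $b^*<b_c$.*

*Finally, $b_d=0$ if and only if $\beta^*\le1$. In that case, the liquidation strategy, which always pays at the maximal rate and never injects, is optimal for every $\beta>1$.*

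*Proof.* By Proposition 3.5, $V'>1$ on $[0,b^*)$ and $V'\le1$ on $[b^*,\infty)$. If $b^*=\infty$, Lemma 2.2 with $D=\emptyset$ shows that paying no dividends is optimal. Then $V\le0$, which contradicts $V'>1$. So $b^*<\infty$, and Lemma 2.2 with $D=[b^*,\infty)$ gives the optimality of $\pi^{a^*,b^*}$. The same argument applies to $V_d$ and $V_c$.

Statement (1) and the first part of (3) follow from Proposition 3.7. The final assertion follows from (1) and the definition of $b_d$.

Let $\beta<\beta^*$. Then $a^*>0$ and $V\ne V_d$. Since $V_d$ is the value function for a larger cost, Proposition 3.6 gives $V>V_d$, and $V'<V_d'$ on $(0,\infty)$. We have $b_d>0$ because $\beta^*>1$. Hence $V'(b_d)<V_d'(b_d)=1$, and so $b^*<b_d$. Also $b^*>0$, because $V'(0)=\beta>1$.

In the remaining cases of (3), we have $V\ne V_c$. By Proposition 3.3(3), the value function $\bar V$ for some larger finite penalty differs from $V$. Apply Proposition 3.6 to $V$ and $\bar V$, and then to $\bar V$ and penalties tending to infinity. This gives $V>\bar V\ge V_c$, and $V'<\bar V'\le V_c'$ on $(0,\infty)$. Since $V_c'(0)=\beta>1$, we have $b_c>0$, and $b^*<b_c$ follows as before. ∎

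If $\nu=0$, the condition on $\nu$ in (3) is automatic, and we recover all the cases of Theorem 3.9 of Mastromonaco et al. (2026), including the order of the thresholds. If instead claim sizes are unbounded, then for every $\beta<\beta^*$,
$$0<a^*<\infty,\qquad V>\max\{V_d,V_c\},\qquad 0<b^*<\min\{b_d,b_c\}.$$

The decision to inject can also be expressed through the penalty. Fix $\beta$, and put $P^*=\sup\{P\ge0:a^*(P)=0\}$, with $\sup\emptyset=-\infty$.

**Corollary 3.9.** *Assume (H). The cap $a^*(P)$ is convex and nondecreasing in $P$, and it is positive if and only if $P>P^*$. If there are no claims, it is positive if and only if $P>-V_c(0)$. If $\nu((-\infty,0))>0$, then $P^*<-V_c(0)$.*

*Proof.* The quantity $\beta a^*(P)=V(0)+P$ is a supremum of affine functions of $P$ with slopes $1-\mathbb E_0[e^{-q\tau}]\in[0,1]$. It is therefore convex, nondecreasing and continuous. It is also at least $V_c(0)+P$, so $P^*<\infty$, and $P>-V_c(0)$ implies $a^*>0$.

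Without claims, $a^*>0$ implies $V=V_c$ by Theorem 3.8, and hence $P>-V_c(0)$. With claims, suppose that $P^*\ge0$, the other case being trivial. At $P=P^*$ we have $a^*=0$, so Theorem 3.8(3) gives $-P^*=V(0)>V_c(0)$. ∎

In particular, for any $\beta$, the case $\beta<\beta^*$ occurs for all sufficiently large penalties.

## 4. Sensitivity analysis and discussion

We assume (H) throughout this section.

### 4.1. Dependence on $\beta$ and $P$

By Proposition 3.6, the threshold $b^*$ is nondecreasing in both $\beta$ and $P$. The cap is nonincreasing in $\beta$, because $V(0)$ is, and it is nondecreasing in $P$ by Corollary 3.9. A larger penalty therefore leads the firm both to retain more cash and to cover larger deficits.

### 4.2. Dependence on the bound

For $F(x)=Kx+S$, Mastromonaco et al. (2026, Section 4.3) observe numerically that the optimal threshold increases with $K$ and $S$. This monotonicity holds for arbitrary bounds, and in the presence of claims.

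**Proposition 4.1.** *The quantities $V$, $a^*$ and $\beta^*$ are nondecreasing in $F$. If there are no upward jumps, so is $b^*$.*

*Proof.* Let $F_1\le F_2$, and index all quantities accordingly. A larger bound allows more strategies, so $V$, $V_d$ and $a^*$ are nondecreasing in $F$. Since $V_d(0)=-P$ for every bound, so is $\beta^*$.

Suppose that there are no upward jumps and that $b_1^*>0$. Put $Z=V_2-V_1\ge0$. This function is nondecreasing on $(-\infty,0]$ because $a_2^*\ge a_1^*$. Also $Z'(0)\ge0$, since either $V_2'(0)=\beta$ or $Z(0)=0$. On $[0,b_1^*]$ we have $V_1'\ge1$, so $V_1$ also solves (2.1) there with the bound $F_2$. Hence Lemma 3.1(2) applies to $Z$ on this interval.

Suppose that $Z(y)<\max_{[0,y]}Z$ for some $y\le b_1^*$, and let $x<y$ be a maximizer. Then $Z(x)>0$, $Z'(x)=0$, $Z''(x)\le0$ and $\mathcal JZ(x)\le0$, which contradicts (3.1). So $V_2'\ge V_1'>1$ on $[0,b_1^*)$, and $b_2^*\ge b_1^*$. ∎

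### 4.3. Scope of the result

The proof uses $\sigma>0$ and $\int|z|\,\nu(dz)<\infty$. It does not cover pure-jump models or jumps of infinite variation. At this level of generality, the cap and the threshold are characterized through the unique solution of (2.1)–(2.4), and not by closed formulas.

We do not claim that (H) is necessary. Some condition on the claims is to be expected, since several dividend bands may be needed even in the classical problem (Azcue and Muler, 2005). Without (H), Lemma 2.2 and Proposition 3.3 still show that $\pi^{a^*,D}$ is optimal with $D=\{x\ge0:V'(x)<1\}$.

## Appendix A. The controlled processes

The strategy $\pi^{a,D}$ is obtained from the next lemma with $h=\mu-F\mathbf 1_D$. One uses the reflected process when $a>0$, and switches the controls off at ruin.

**Lemma A.1.** *Let $h\le\mu$ be Borel and locally bounded, with $h=\mu(0)$ on $(-\infty,0)$. For $x\ge0$, the equation*
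$$dX_t=h(X_t)\,dt+\sigma(X_t)\,dB_t+d\xi_t,\qquad X_0=x,$$
*has a global strong solution. So does its version reflected at zero by a minimal nondecreasing process $G$. In both cases,*
$$\mathbb E_x\sup_{s\le t}X_s^+<\infty\quad\text{for every }t,\qquad \lim_{t\to\infty}e^{-qt}\,\mathbb E_xX_t^+=0.$$
*In the reflected case, $\sup_{x\ge0}\mathbb E_x\int_0^\infty e^{-qt}dG_t<\infty$.*

*Proof.* We use the transformation of Zvonkin (1974). First replace $\sigma$ by $\sigma(\cdot\wedge n)$, and $h$ by $h\mathbf 1_{[-n,n]}$, or by $h\mathbf 1_{[0,n]}$ in the reflected case. Put
$$s(x)=\int_0^x\exp\Big(-\int_0^y\frac{2h(u)}{\sigma^2(u)}\,du\Big)dy.$$
Both $s$ and $s^{-1}$ have bounded Lipschitz derivatives. By Itô's formula, the equation for $X$ is equivalent to an equation for $Y=s(X)$ with no drift and with the Lipschitz diffusion coefficient $(s'\sigma)\circ s^{-1}$. Its jump coefficient $j(y,z)=s(s^{-1}(y)+z)-y$ satisfies
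$$|j(y,z)|\le C|z|,\qquad |j(y,z)-j(y',z)|\le C|z|\,|y-y'|.$$
In the reflected case, $s(x)=x$ for $x\le0$, so the reflection term is unchanged. The Skorokhod map is Lipschitz for the uniform norm. Picard iteration, with the jumps larger than one interlaced, therefore gives a unique strong solution. These solutions are consistent in $n$, and explosion can only occur upwards.

Apply Itô's formula to $\psi(x)=(1+(x^+)^2)^{1/2}$, which is unaffected by the reflection. We have
$$\tfrac12\sigma^2\psi''+h\psi'+\mathcal J\psi\le C+r\psi.$$
This excludes explosion and gives $\mathbb E_x\psi(X_t)\le(\psi(x)+Ct)e^{rt}$. The limit follows because $r<q$. The bound on the supremum follows from the Burkholder–Davis–Gundy inequality, the linear growth of $\sigma$, and $\int|z|\,\nu(dz)<\infty$.

Finally, take $\chi\in C^2(\mathbb R)$ with $\chi(x)=x$ for $x\le0$ and $\chi$ constant on $[1,\infty)$. Both $\chi$ and $\frac12\sigma^2\chi''+h\chi'+\mathcal J\chi$ are bounded on $[0,\infty)$. In Itô's formula for $e^{-qt}\chi(X_t)$, the reflection contributes exactly $\int e^{-qt}dG_t$. The expectation of this integral is therefore bounded uniformly in $x$. ∎

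## References

Alvarez, O., J.-M. Lasry and P.-L. Lions (1997). Convex viscosity solutions and state constraints. *J. Math. Pures Appl.* 76, 265–288.

Avram, F., D. Goreac, J. Li and X. Wu (2021). Equity cost induced dichotomy for optimal dividends with capital injections in the Cramér–Lundberg model. *Mathematics* 9, 931.

Azcue, P. and N. Muler (2005). Optimal reinsurance and dividend distribution policies in the Cramér–Lundberg model. *Math. Finance* 15, 261–308.

Gajek, L. and Ł. Kuciński (2017). Complete discounted cash flow valuation. *Insurance Math. Econom.* 73, 1–19.

Gilbarg, D. and N. S. Trudinger (2001). *Elliptic Partial Differential Equations of Second Order*. Springer.

Guérin, H., D. Mata, J.-F. Renaud and A. Roch (2026). Optimization of capital injections and absolutely continuous dividend payments in a diffusion model. arXiv:2609.05440.

Kyprianou, A. E., R. Loeffen and J.-L. Pérez (2012). Optimal control with absolutely continuous strategies for spectrally negative Lévy processes. *J. Appl. Probab.* 49, 150–166.

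Loeffen, R. and Z. Palmowski (2026). Three-barrier optimal strategies for dividend-injection problem for spectrally negative Lévy processes. arXiv:2612.48233.

Loeffen, R. and J.-F. Renaud (2010). De Finetti's optimal dividends problem with an affine penalty function at ruin. *Insurance Math. Econom.* 46, 98–108.

Løkka, A. and M. Zervos (2008). Optimal dividend and issuance of equity policies in the presence of proportional costs. *Insurance Math. Econom.* 42, 954–961.

Mastromonaco, T., N. Fendri, J.-F. Renaud and C. Simard (2026). A new perspective on the Løkka–Zervos dichotomy for absolutely continuous dividend strategies. arXiv:2604.13302.

Noba, K. (2021). On the optimality of the refraction–reflection strategy for Lévy processes. arXiv:2110.09560.

Pérez, J.-L., K. Yamazaki and X. Yu (2018). On the bail-out optimal dividend problem. *J. Optim. Theory Appl.* 179, 553–568.

Protter, P. (2005). *Stochastic Integration and Differential Equations*, 2nd ed. Springer.

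Renaud, J.-F., A. Roch and C. Simard (2023). An optimization dichotomy for capital injections and absolutely continuous dividend strategies. arXiv:2311.10191.

Zvonkin, A. K. (1974). A transformation of the phase space of a diffusion process that removes the drift. *Math. USSR Sb.* 22, 129–149.
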